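\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\X}{\boldsymbol{\mathcal{X}}}
\newcommand{\Th}{\boldsymbol{\Theta}}
\newcommand{\bA}{\mb{A}}
\newcommand{\bG}{\mb{G}}
\newcommand{\bH}{\mb{H}}
\newcommand{\bI}{\mb{I}}
\newcommand{\bJ}{\mb{J}}
\newcommand{\bP}{\mb{P}}
\newcommand{\bS}{\mb{S}}
\newcommand{\bT}{\mb{T}}
\newcommand{\bV}{\mb{V}}
\newcommand{\bW}{\mb{W}}
\newcommand{\be}{\mb{e}}
\newcommand{\bn}{\mb{n}}
\newcommand{\br}{\mb{r}}
\newcommand{\bu}{\mb{u}}
\newcommand{\bv}{\mb{v}}
\newcommand{\bx}{\mb{x}}
\newcommand{\by}{\mb{y}}
\newcommand{\head}[1]{\vspace{1mm}\noindent\textbf{#1}}
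\newcommand{\step}[1]{\vspace{1mm}\noindent\emph{#1}}

\begin{document}

\title{A Short Proof of the Denoising Guarantee for Untrained Graph Convolutional Generators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A signal on a graph can be denoised by fitting a randomly initialized graph neural network to it and stopping early. Rey, Segarra, Heckel, and Marques bounded the error of this method for a two-layer generator and bandlimited signals on stochastic block models. Their proof combines an external linearization theorem with a comparison of four eigenspaces. This paper derives the same bound, with the same width and step size, from first principles. One induction on the residual replaces the linearization theorem, and one quadratic form replaces the comparison of eigenspaces. The original statement places no condition on the graph filter and is false in that generality. We supply the missing hypotheses and show by counterexample that they cannot be dropped. The proof also lowers the exponent of the condition number in the required width from $26$ to $6$.
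\end{abstract}

\begin{IEEEkeywords}
Graph Signal Denoising, Untrained Neural Networks, Neural Tangent Kernel, Stochastic Block Model
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{M}{easurements} taken at the nodes of a network are usually noisy, and clean examples on which to train a denoiser are often unavailable. Untrained neural networks need no such examples~\cite{ulyanov}. They are fitted to the single noisy observation, and they denoise it because gradient descent reproduces the structured part of the data first.

Rey, Segarra, Heckel, and Marques~\cite{rey} developed this approach for graph signals. Their main result~\cite[Th.~1]{rey} bounds the error of a two-layer graph convolutional generator (GCG) at every iteration. Two facts lie behind it. The first is that gradient descent follows a linear recursion driven by the expected squared Jacobian $\X$ of the network. This is quoted from Heckel and Soltanolkotabi~\cite{hs1}, who construct a reference Jacobian and couple the weights and residuals of a nonlinear and a linearized problem. The second is that bandlimited signals lie close to the leading eigenspace of $\X$. This is argued by passing through population versions of the adjacency matrix and of $\X$, with two applications of the Davis--Kahan theorem.

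\head{Contributions and outline.}
We prove both facts directly. (i)~For the first we track only the residual and use three second-moment estimates. No reference Jacobian or second sequence of weights is needed. (ii)~For the second we evaluate one quadratic form, with no eigenvector perturbation theorem. When the filter has a constant term, the nonlinearity is removed by a deterministic row-sum bound, which shows that $\X$ is nearly a graph filter itself. Filters without a constant term also require a count of closed walks. (iii)~We identify hypotheses that are missing from the statement in~\cite{rey} and show that it fails without them. The only outside tools in the proof are textbook ones, chiefly the inequalities of Weyl, Bernstein, and Poincar\'e.

Sec.~\ref{S:setup} fixes the setting, Sec.~\ref{S:main} states the theorem and two lemmas, and Sec.~\ref{S:conclusion} concludes. Apps.~\ref{A:thm}--\ref{A:spec} contain the whole proof. App.~\ref{A:scope}, which the proof does not use, examines the hypotheses.

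\subsection{Related works}

The linearization of~\cite{hs1} was adapted to compressive sensing in~\cite{hs2}. Jahn and Jin~\cite{jahn} reworked it over a finite horizon to remove the dependence on the smallest eigenvalue of $\X$, keeping the reference Jacobian and the two trajectories.

Our treatment of the dynamics is assembled from known ideas. Bounding the motion of each neuron and counting the activations that can switch is the method of Du \emph{et al.}~\cite{du}. Arora \emph{et al.}~\cite{arora} used it to compare the residual with a linear recursion. Those results need a small step size and a width that is a high power of the number of samples, so they do not yield the theorem. We avoid both losses by using the Jacobian averaged along a step, as in~\cite{oymak1,hs1,jahn}, and a row-wise bound on Jacobian perturbations, as in~\cite{oymak2,hs1}.

On the spectral side, El Karoui~\cite{elkaroui} showed that kernel matrices of nearly orthogonal random vectors are essentially linear, up to a multiple of the identity. Our estimate~\eqref{E:linear} is a deterministic instance of that principle. The concentration of the normalized adjacency matrix is due to Oliveira~\cite{oliveira} and Chung and Radcliffe~\cite{chung}, and grouping walks by shape is the classical moment method~\cite{furedi}. Tangent kernels of graph networks on block models are also studied in~\cite{saba}.

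\section{Graph signals and the generator}\label{S:setup}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{\rm F}$ for the Frobenius norm, $\odot$ for the entrywise product, and $\be_i$ for the standard basis vectors.

\head{Graphs and filters.}
Consider an undirected graph on $N$ nodes with binary adjacency matrix $\bA_0$ and degree matrix $\mb D=\diag(d_i)$. The normalized adjacency matrix $\bA=\mb D^{-1/2}\bA_0\mb D^{-1/2}$ has norm one and fixes $\mb D^{1/2}\mb 1$. Its eigenpairs are $(\lambda_k,\bv_k)$, and $\bV_K$ collects the $K$ leading orthonormal eigenvectors. (The proofs apply whether ``leading'' refers to value or to modulus.) A signal is \emph{$K$-bandlimited} if it lies in the span of $\bV_K$. The graph filter is $\bH=h(\bA)$, where $h$ is a fixed polynomial with constant term $h_0$. We denote the rows of $\bH$ by $\mb h_i^\top$ and set $\bG=\bH^2$.

\head{Random graphs.}
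In a stochastic block model (SBM) the nodes are split into $K$ communities. Edges appear independently, with probability $\Omega_{ab}$ between nodes of communities $a$ and $b$. Loops may be allowed or excluded. Let $\bar{\mb D}=\E\mb D$, let $\beta$ be the smallest expected degree, and let $\mb B\in\{0,1\}^{N\times K}$ be the membership matrix. Define
\[
\bar\bA=\bar{\mb D}^{-1/2}\mb B\boldsymbol\Omega\mb B^\top\bar{\mb D}^{-1/2},
\]
with leading eigenvalues $\bar\lambda_1,\dots,\bar\lambda_K$. This matrix is \emph{block constant}: each entry depends only on the communities of its two indices. Such matrices have rank at most $K$. The number $K$ is fixed, while $\boldsymbol\Omega$ and the community sizes may vary with $N$.

\head{The generator.}
The two-layer GCG analyzed in~\cite{rey} is
\[
f_{\Th}=\relu(\bH\Th)\mb b,\qquad \Th\in\reals^{N\times F},
\]
where $\mb b$ has $F/2$ entries equal to $F^{-1/2}$ and $F/2$ equal to $-F^{-1/2}$. Given an observation $\bx=\bx_0+\bn\ne\mb 0$, let $\Th_t$ be the iterates of gradient descent on $\frac12\|\bx-f_{\Th}\|^2$ with step size $\eta$, where $\relu'$ is the indicator of $(0,\infty)$. Given the graph and $\bx$, the entries of $\Th_0$ are independent $\mathcal N(0,\omega^2)$ variables. We parametrize their scale by $\nu>0$ through
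\begin{equation}\label{E:init}
\omega=\frac{\nu\|\bx\|}{\sqrt N\,\|\bH\|}.
\end{equation}

\head{The expected squared Jacobian.}
Suppose that no row of $\bH$ is zero, and let $\boldsymbol\Gamma=\diag(\relu'(\bH\boldsymbol\theta))$ for a standard Gaussian vector $\boldsymbol\theta$. The expected squared Jacobian is
\begin{equation}\label{E:X}
\X=\E[\boldsymbol\Gamma\bG\boldsymbol\Gamma]=\bP\odot\bG,\quad
P_{ij}=\frac14+\frac{\arcsin R_{ij}}{2\pi},
\end{equation}
where $R_{ij}=G_{ij}/\sqrt{G_{ii}G_{jj}}$. Here $P_{ij}$ is the classical probability that two centered jointly Gaussian variables with correlation $R_{ij}$ are both positive. Since $\E\boldsymbol\Gamma=\bI/2$ and $\|\boldsymbol\Gamma\|\le1$, we have, for every matrix $\mb M$,
\begin{align}
\X-\tfrac14\bG&=\E\big[(\boldsymbol\Gamma-\tfrac12\bI)\bG(\boldsymbol\Gamma-\tfrac12\bI)\big]\succeq\mb 0,\label{E:lower}\\
\|\bP\odot\mb M\|&=\|\E[\boldsymbol\Gamma\mb M\boldsymbol\Gamma]\|\le\|\mb M\|.\label{E:schur}
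\end{align}
Let $\sigma_1^2\ge\dots\ge\sigma_N^2$ be the eigenvalues of $\X$, with orthonormal eigenvectors $\mb w_i$.\footnote{The text of~\cite{rey} calls the eigenvalues $\sigma_i$. In the analysis of~\cite{hs1} that it quotes, the $\sigma_i$ are singular values of the Jacobian, so the eigenvalues are $\sigma_i^2$. We use this reading, which makes the bound invariant under rescaling of $\bH$.} The first $K$ eigenvectors form $\bW_K$, and $\kappa=\sigma_1^2/\sigma_N^2$.

\section{Denoising guarantee for the GCG}\label{S:main}

We state the theorem first, then its assumptions, and then the two lemmas that prove it. For some $\phi\in(0,1)$, the tolerance, width, and step size are required to satisfy the conditions of~\cite{rey}:
\begin{equation}\label{E:params}
\begin{gathered}
0<\xi<(2\log(2N/\phi))^{-1/2},\\
F\ge\kappa^{26}\xi^{-8}N,\qquad 0<\eta\le\sigma_1^{-2}.
\end{gathered}
\end{equation}
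These parameters and the signals may depend on the graph. If $\sigma_N=0$, no width is admissible and nothing is asserted. The initial variance is not specified in~\cite{rey}, although the case $t=0$ already shows that it must be restricted. We allow any
\begin{equation}\label{E:nu}
\kappa^{-10}\xi^{3/2}\le\nu\le\xi .
\end{equation}
For large $N$ this includes the value $\nu=\xi/2$ used by Heckel and Soltanolkotabi~\cite{hs2}.

\begin{theorem}[cf.\ {\cite[Th.~1]{rey}}]\label{T:main}
Fix a polynomial $h$ and a sequence of SBMs satisfying Ass.~\ref{As:deg} and~\ref{As:filter} below. For all $\epsilon,\delta>0$ there is an $N_0$ such that the following holds for $N>N_0$. Let $\bx_0$ be $K$-bandlimited, let $\bn$ be arbitrary, and assume \eqref{E:params} and \eqref{E:nu}. Then, with probability at least $1-\epsilon$, simultaneously for all $t\ge0$,
\begin{align}
\|\bx_0-f_{\Th_t}\|&\le\big((1-\eta\sigma_K^2)^t+\delta(1-\eta\sigma_N^2)^t\big)\|\bx_0\|+\xi\|\bx\|\nonumber\\
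&\quad+\Big(\sum_{i=1}^N\big((1-\eta\sigma_i^2)^t-1\big)^2(\mb w_i^\top\bn)^2\Big)^{1/2}.\label{E:main}
\end{align}
\end{theorem}

The three terms measure the signal not yet fitted, the departure from linear dynamics, and the noise already fitted. The inequality is the one in~\cite{rey}, and the probability is at least the value $1-e^{-F^2}-\phi-\epsilon$ given there. The first assumption is also that of~\cite{rey}.

\begin{assumption}\label{As:deg}
The smallest expected degree satisfies $\beta/\log N\to\infty$.
\end{assumption}

\begin{assumption}\label{As:filter}
There are constants $\gamma,C>0$ such that
\begin{itemize}
\item[(a)] $h(\bar\lambda_k)^2\ge h_0^2+\gamma$ for $k=1,\dots,K$;
\item[(b)] if $h_0=0$, then $\max_{a,b}\Omega_{ab}\le C\beta/N$.
\end{itemize}
\end{assumption}

Ass.~\ref{As:filter} is absent from the printed statement, and App.~\ref{A:scope} shows that the theorem is false if either part is deleted. Part~(a) says that the filter is low-pass: it amplifies the $K$ community frequencies more than the remaining ones, which cluster at zero. It takes the place of the eigengaps that the Davis--Kahan steps in~\cite{rey} treat as constants. For a nonconstant filter with nonnegative coefficients, it holds whenever $\bar\lambda_1,\dots,\bar\lambda_K$ stay above a positive constant. Part~(b) is void for filters with a constant term, such as $\bI+\bA$. It holds for the usual SBM, sparse or dense, in which the communities have size proportional to $N$ and $\boldsymbol\Omega$ is a multiple of a fixed matrix.

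The first lemma concerns the optimization and involves no graph model.

\begin{lemma}\label{L:dyn}
Let $\bH$ be any symmetric matrix with $\sigma_N>0$. Let $0<\nu\le\xi\le1$ and $0<\eta\le\sigma_1^{-2}$, and suppose that
\begin{equation}\label{E:width}
F\ge C_0\,\kappa^6\xi^{-4}\nu^{-2}N,\qquad C_0=1280^4.
\end{equation}
With probability at least $1-\xi^4-600/N$, for all $t\ge0$,
\[
\|\bx-f_{\Th_t}-(\bI-\eta\X)^t\bx\|\le\xi\|\bx\|.
\]
\end{lemma}

Thus, with $\nu=\xi$, a width of $C_0\kappa^6\xi^{-6}N$ is already enough in Th.~\ref{T:main}. The second lemma concerns the graph and involves no optimization.

\begin{lemma}\label{L:spec}
Let Ass.~\ref{As:deg} and~\ref{As:filter} hold and fix $\delta>0$. With probability tending to one, every $K$-bandlimited $\bx_0$ satisfies
\[
\|(\bI-\bW_K\bW_K^\top)\bx_0\|\le\delta\|\bx_0\|.
\]
\end{lemma}

The reason is that $\X-\frac12h_0^2\bI$ is bounded below on the $K$-dimensional space of bandlimited signals, while only $K$ of its eigenvalues are non-negligible.

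\head{Remark 1.}
For $h_0\ne0$ the argument extends beyond block models. Take any graph whose minimum degree $d$ exceeds a constant depending on $h$. Suppose that $|h(\lambda_k)|\ge|h(\lambda_l)|$ for $k\le K<l$ and that $\sigma_K>\sigma_N$. Then \eqref{E:main} holds on the event of Lemma~\ref{L:dyn} with
\[
\delta=O\Big(\frac{\sqrt K}{d\,(\sigma_K^2-\sigma_N^2)}\Big).
\]
In particular, for such filters the margin $\gamma$ in Ass.~\ref{As:filter} may tend to zero, provided that $\gamma\sqrt{\beta/\log N}\to\infty$. The proof is in App.~\ref{A:scope}.

\section{Conclusion}\label{S:conclusion}

The denoising guarantee for the two-layer GCG follows from two elementary observations. Few activations at any node can ever switch, so the residual follows a linear recursion. The matrix of that recursion, after a shift, dominates the bandlimited subspace and is approximately of rank $K$. We have not treated the upsampling decoder of~\cite{rey} or deeper generators.

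\appendices

\section{Proof of Th.~\ref{T:main}}\label{A:thm}

By \eqref{E:nu}, the right side of \eqref{E:width} is at most $C_0\kappa^{26}\xi^{-7}N$. Since $\xi<(2\log 2N)^{-1/2}\to0$, condition \eqref{E:params} implies \eqref{E:width} for large $N$. Hence, for large $N$, the conclusions of both lemmas hold with probability at least $1-\epsilon$. With $\boldsymbol\Psi=(\bI-\eta\X)^t$, write
\begin{equation}\label{E:split}
\bx_0-f_{\Th_t}=\boldsymbol\Psi\bx_0+(\bx-f_{\Th_t}-\boldsymbol\Psi\bx)+(\boldsymbol\Psi-\bI)\bn .
\end{equation}
The matrix $\boldsymbol\Psi$ has norm $(1-\eta\sigma_K^2)^t$ on the span of $\bW_K$ and norm $(1-\eta\sigma_N^2)^t$ on its orthogonal complement. So Lemma~\ref{L:spec} bounds $\|\boldsymbol\Psi\bx_0\|$ by the first term of \eqref{E:main}. Lemma~\ref{L:dyn} bounds the middle vector by the second term, and the norm of the last vector equals the third.\hfill$\square$

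\section{Proof of Lemma~\ref{L:dyn}}\label{A:dyn}

Rescaling $\bH$, $\bx$, $\Th$, and $\eta$, we may assume that $\|\bH\|=\|\bx\|=1$, so that $\omega=\nu/\sqrt N$. Put $\mu=\sigma_N^2$ and $\tau=(\xi\mu/80)^2$. By \eqref{E:lower} and \eqref{E:schur}, $1/(4\kappa)\le\mu\le1$. Thus \eqref{E:width} gives $F\ge16N/(\mu\tau\nu)^2$, and therefore
\begin{equation}\label{E:two}
\frac{4}{\mu\sqrt F}\le\tau\omega,\qquad \frac{N}{\tau F}\le\frac{\xi^4}{2}.
\end{equation}

\step{Slope matrices.}
For $\bS\in\reals^{N\times F}$, define the linear map $\bJ_{\bS}\boldsymbol\Delta=(\bS\odot\bH\boldsymbol\Delta)\mb b$ on $\reals^{N\times F}$ with the Frobenius norm. Cauchy--Schwarz in each row gives
\begin{equation}\label{E:row}
\|\bJ_{\bS}\|^2\le\max_i\frac1F\sum_{j=1}^F S_{ij}^2 .
\end{equation}
For any $\Th$ and $\Th'$ we have exactly
\begin{equation}\label{E:secant}
f_{\Th'}-f_{\Th}=\bJ_{\bT}(\Th'-\Th),
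\end{equation}
where $T_{ij}\in[0,1]$ is the slope of the chord of $\relu$ between $(\bH\Th)_{ij}$ and $(\bH\Th')_{ij}$, or the value of $\relu'$ if these coincide. In particular, $\Th\mapsto f_{\Th}$ is $1$-Lipschitz.

Set $\br_t=\bx-f_{\Th_t}$ and $\bS_t=\relu'(\bH\Th_t)$. A gradient step is $\Th_{t+1}-\Th_t=\eta\bJ_{\bS_t}^\top\br_t$. Its $j$-th column is $\eta b_j\bH(\bS_t\be_j\odot\br_t)$, which has norm at most $\eta\|\br_t\|/\sqrt F$.

\step{The initialization.}
Call $(i,j)$ \emph{fragile} if $|(\bH\Th_0)_{ij}|\le\tau\omega\|\mb h_i\|$. We claim that, with the probability stated in the lemma,
\begin{itemize}
\item[(i)] each row has at most $4\tau F$ fragile entries;
\item[(ii)] $\|\bJ_{\bS_0}\bJ_{\bS_0}^\top-\X\|\le\sqrt\tau$;
\item[(iii)] $\|f_{\Th_0}\|\le3\xi/4$.
\end{itemize}
The entries of a row are fragile independently, each with probability at most $\tau$. By Chebyshev's inequality and a union bound, (i) fails with probability at most $N/(\tau F)$.

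The matrix $\bJ_{\bS_0}\bJ_{\bS_0}^\top$ is an average of $F$ independent copies of $\boldsymbol\Gamma\bG\boldsymbol\Gamma$. Its mean squared Frobenius distance from $\X$ is at most $\|\bG\|_{\rm F}^2/F\le N/F$. So (ii) also fails with probability at most $N/(\tau F)$.

Each entry of $f_{\Th_0}$ has mean zero, because $\sum_jb_j=0$, and variance at most $\omega^2/2$. Hence $\E\|f_{\Th_0}\|\le\nu/\sqrt2$. By the Gaussian Poincar\'e inequality~\cite{blm}, a $1$-Lipschitz function of independent $\mathcal N(0,\omega^2)$ variables has variance at most $\omega^2=\nu^2/N$. So (iii) fails with probability at most $(3/4-1/\sqrt2)^{-2}/N\le600/N$. Together with \eqref{E:two}, this proves the claim.

\step{The induction.}
Assuming (i)--(iii), we show that
\begin{equation}\label{E:decay}
\|\br_t\|\le2(1-\eta\mu/2)^t .
\end{equation}
For $t=0$ this follows from (iii). If it holds up to time $t$, then $\eta\sum_{s\le t}\|\br_s\|\le4/\mu$. By \eqref{E:two}, each column of $\Th_t$ and of $\Th_{t+1}$ is then within $\tau\omega$ of its initial value. So every non-fragile entry of $\bH\Th_t$ and $\bH\Th_{t+1}$ has its initial sign.

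Let $\bT$ be the slope matrix between $\Th_t$ and $\Th_{t+1}$. Both $\bT$ and $\bS_t$ agree with $\bS_0$ outside the fragile entries. By (i) and \eqref{E:row}, both $\bJ_{\bT}$ and $\bJ_{\bS_t}$ are within $2\sqrt\tau$ of $\bJ_{\bS_0}$, and all three maps have norm at most one. With (ii), the matrix $\mb E_t=\X-\bJ_{\bT}\bJ_{\bS_t}^\top$ therefore has norm at most $5\sqrt\tau=\xi\mu/16$. By \eqref{E:secant},
\begin{equation}\label{E:rec}
\br_{t+1}=(\bI-\eta\X)\br_t+\eta\mb E_t\br_t .
\end{equation}
Since $\|\bI-\eta\X\|=1-\eta\mu$, this gives \eqref{E:decay} at time $t+1$.

Finally, unrolling \eqref{E:rec} from $\br_0=\bx-f_{\Th_0}$ yields
\begin{align*}
\|\br_t-(\bI-\eta\X)^t\bx\|&\le\|f_{\Th_0}\|+\eta\sum_{s<t}\|\mb E_s\|\|\br_s\|\\
&\le\frac{3\xi}4+\frac{\xi\mu}{16}\cdot\frac4\mu=\xi .\tag*{$\square$}
\end{align*}

\section{Proof of Lemma~\ref{L:spec}}\label{A:spec}

For random quantities, $o(1)$ means convergence to zero in probability, and bounds written with $O(\cdot)$ or $\gtrsim$ hold with probability tending to one. Implied constants depend only on $h$, $\gamma$, and $C$.

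\step{Reduction to two inequalities.}
It suffices to show that $\mb Y=\X-\frac12h_0^2\bI$ satisfies
\begin{equation}\label{E:sandwich}
\mb Y\succeq\tfrac\gamma4\bV_K\bV_K^\top-o(1)\bI,\qquad \lambda_{K+1}(\mb Y)\le o(1),
\end{equation}
where $\lambda_{K+1}(\mb Y)$ is the $(K+1)$-th largest eigenvalue. Indeed, for $\by=(\bI-\bW_K\bW_K^\top)\bx_0$, the second inequality gives $\by^\top\mb Y\by\le o(1)\|\by\|^2$. The first then gives $\|\bV_K^\top\by\|\le o(1)\|\by\|$. As $\bx_0$ is bandlimited,
\[
\|\by\|^2=\by^\top\bx_0\le\|\bV_K^\top\by\|\|\bx_0\|\le o(1)\|\by\|\|\bx_0\|,
\]
uniformly in $\bx_0$, which is the lemma.

\step{The spectrum of the graph.}
We recall the standard concentration argument~\cite{oliveira,chung}. Consider independent centered symmetric $N\times N$ matrices of norm at most $L$, whose expected squares sum to a matrix of norm at most $L$. Bernstein's inequality~\cite[Th.~1.4]{tropp} says that their sum has norm above $u$ with probability at most $2N\exp(-u^2/(2L+2Lu/3))$. With $L=1/\beta$ it applies to $\hat\bA-\E\hat\bA$, written as a sum over edges, where $\hat\bA=\bar{\mb D}^{-1/2}\bA_0\bar{\mb D}^{-1/2}$. Its scalar version applies to each $d_i/\E d_i-1$. Since also $\|\E\hat\bA-\bar\bA\|\le1/\beta$ and $\|\bA\|=1$, we get
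\begin{equation}\label{E:conc}
\max_i\Big|\frac{d_i}{\E d_i}-1\Big|+\|\bA-\bar\bA\|=O\Big(\sqrt{\tfrac{\log N}{\beta}}\Big)=o(1).
\end{equation}
By Ass.~\ref{As:filter}(a), $\bar\lambda_1,\dots,\bar\lambda_K$ are bounded away from zero, and the other eigenvalues of $\bar\bA$ vanish. Weyl's inequality gives
\begin{equation}\label{E:eigs}
h(\lambda_k)^2\ge h_0^2+\gamma-o(1)\ \ (k\le K),\quad \max_{k>K}|\lambda_k|=o(1).
\end{equation}
Thus \eqref{E:sandwich} holds with $\frac14(\bG-h_0^2\bI)$ in place of $\mb Y$. It remains to transfer it to $\mb Y$.

\subsection{Filters with a constant term}

Let $h_0\neq0$ and $d=\min_id_i$. We have $A_{ii}\le1/d$ and $\|\bA\be_i\|^2=\sum_{j\sim i}(d_id_j)^{-1}\le1/d$. Writing $\bG=h_0^2\bI+g_1\bA+\bA p(\bA)\bA$ for a scalar $g_1$ and a polynomial $p$, we obtain
\[
G_{ii}=h_0^2+O(1/d),\qquad \sum_{j\ne i}G_{ij}^2=O(1/d).
\]
By \eqref{E:X}, the diagonal entries of $\X-\frac14\bG$ are $G_{ii}/4$. Since $|\arcsin z|\le\frac\pi2|z|$, its other entries have modulus at most $G_{ij}^2/(4\sqrt{G_{ii}G_{jj}})$. The norm of a symmetric matrix is at most its largest absolute row sum. So, on every graph with $d$ large enough,
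\begin{equation}\label{E:linear}
\big\|\X-\tfrac14(\bG+h_0^2\bI)\big\|=O(1/d).
\end{equation}
As $d\to\infty$ by \eqref{E:conc}, the matrix $\mb Y$ is within $o(1)$ of $\frac14(\bG-h_0^2\bI)$. This proves \eqref{E:sandwich}.

\subsection{Filters without a constant term}

Now $\mb Y=\X$, and the first inequality in \eqref{E:sandwich} follows from \eqref{E:lower}. For the second we show that $\X$ is within $o(1)$ of a block-constant matrix. Write $h(\lambda)^2=\sum_{r\ge2m}g_r\lambda^r$ with $g_{2m}>0$ and $m\ge1$, and put $s=\beta^{-m}+1/N$. We first prove that there are deterministic numbers $\alpha_i\gtrsim s$, constant on communities, such that
\begin{equation}\label{E:diag}
\min_iG_{ii}\gtrsim s,\qquad G_{ii}/\alpha_i=1+o(1)\ \text{ for each }i.
\end{equation}
The rate of convergence is uniform in $i$, since the law of $G_{ii}$ depends only on the community of $i$.

\step{Bounding the diagonal from below.}
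By \eqref{E:eigs}, $h(\lambda)^2\gtrsim\lambda^{2m}$ on the spectrum of $\bA$, so $G_{ii}\gtrsim(\bA^{2m})_{ii}$. By Ass.~\ref{As:filter}(b) and \eqref{E:conc}, all degrees are of order $\beta$. Jensen's inequality gives $(\bA^{2m})_{ii}\ge((\bA^2)_{ii})^m\gtrsim\beta^{-m}$. The eigenvector $\mb D^{1/2}\mb 1$ gives $(\bA^{2m})_{ii}\ge d_i/\sum_jd_j\gtrsim1/N$.

\step{Concentration of the diagonal.}
For fixed $r\ge2m$, the variable $Z_r=(\hat\bA^r)_{ii}$ counts closed walks of length $r$ from $i$, with deterministic weights at most $\beta^{-r}$. Group walks, or pairs of walks, by their pattern of repeated nodes. There are $O(1)$ patterns. Suppose the graph traced by a pattern has $v$ nodes, $e$ edges, and $q=e-v+1$ independent cycles. Its expected number of occurrences is at most
\[
N^{v-1}(C\beta/N)^e=O(\beta^eN^{-q}).
\]
A closed walk crosses each bridge an even number of times. So one walk has $e\le r/2$ if it traces a tree, and $e\le r$ in any case. Hence $\E Z_r=O(\beta^{-r/2}+1/N)=O(s)$.

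Only pairs of walks that share an edge contribute to the variance. For such a pair:
\begin{itemize}
\item If $q=0$, both walks trace trees, so $e\le r-1$.
\item If $q=1$, then $e\le3r/2-1$. This is clear if one walk traces a tree. Otherwise both contain the unique cycle, every edge is used at least twice in total, and $e\le r\le 3r/2-1$.
\item If $q\ge2$, we use $e\le2r-1$.
\end{itemize}
Multiplying by the weight $\beta^{-2r}$ gives
\[
\mathrm{Var}\,Z_r=O\Big(\frac1\beta\Big(\beta^{-r}+\frac{\beta^{-r/2}}N+\frac1{N^2}\Big)\Big)=o(s^2).
\]
By \eqref{E:conc} and nonnegativity of the entries, $(\bA^r)_{ii}=(1+o(1))Z_r$. So $G_{ii}=\alpha_i+o(s)$ with $\alpha_i=\sum_rg_r\E Z_r$. The lower bound on $G_{ii}$ forces $\alpha_i\gtrsim s$, and \eqref{E:diag} follows.

\step{The block-constant approximation.}
The matrix $\bar\bG=h(\bar\bA)^2$ is positive semidefinite and block constant. Its entries are $O(1/N)$, because those of $\bar\bA$ are, and $\|\bG-\bar\bG\|=o(1)$ by \eqref{E:conc}. Let $R'_{ij}=\bar G_{ij}/\sqrt{G_{ii}G_{jj}}$. Since $\min_iG_{ii}\gtrsim1/N$, we have $\|\mb R-\mb R'\|=o(N)$. Both matrices are positive semidefinite with trace $O(N)$, so
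\begin{equation}\label{E:trace}
\|\mb R-\mb R'\|_{\rm F}^2\le\|\mb R-\mb R'\|\,(\tr\,\mb R+\tr\,\mb R')=o(N^2).
\end{equation}
For a uniformly random pair $(i,j)$, \eqref{E:trace} and \eqref{E:diag} give $R_{ij}=\bar G_{ij}/\sqrt{\alpha_i\alpha_j}+o(1)$. Define the block-constant matrix $\bar\bP$ by the formula in \eqref{E:X}, with $R_{ij}$ replaced by $\bar G_{ij}/\sqrt{\alpha_i\alpha_j}$ clipped to $[-1,1]$. As $\arcsin$ is bounded and uniformly continuous, $\|\bP-\bar\bP\|_{\rm F}=o(N)$. By \eqref{E:schur},
\[
\|\X-\bar\bP\odot\bar\bG\|\le\|\bG-\bar\bG\|+\|(\bP-\bar\bP)\odot\bar\bG\|_{\rm F}=o(1).
\]
Since $\bar\bP\odot\bar\bG$ has rank at most $K$, this proves \eqref{E:sandwich}.\hfill$\square$

\section{The role of Ass.~\ref{As:filter}}\label{A:scope}

In both counterexamples Ass.~\ref{As:deg} holds, $\bn=\mb 0$, and $\|\bx_0\|=1$. By Lemma~\ref{L:dyn}, the true error is then $\|(\bI-\eta\X)^t\bx_0\|+o(1)$.

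\step{Part (a) cannot be dropped.}
Suppose that $h_0\ne0$ and $h(\lambda_k)^2\le h_0^2-\gamma$ for some $k\le K$. An example is $h(\lambda)=1-\lambda/2$ with $\lambda_k=1$. Take $\bx_0=\bv_k$, $t=1$, and $\eta=1/\max_{[-1,1]}h^2$. By \eqref{E:conc} and \eqref{E:linear}, $\sigma_N>0$ and $\sigma_K^2\ge h_0^2/2-o(1)$. So the right side of \eqref{E:main} is at most $1-\eta h_0^2/2+\delta+o(1)$. By \eqref{E:linear}, the error is at least $1-\eta h_0^2/2+\eta\gamma/4-o(1)$. The bound fails when $\delta<\eta\gamma/4$.

\step{Part (b) cannot be dropped.}
Take $\bH=\bA^2$ and two communities of size $M=N/2$, with
\[
\Omega_{11}=M^{-1/4},\quad\Omega_{22}=\frac{\log^2M}{M},\quad\Omega_{12}=\frac{\log2}{M}.
\]
Let $\bu$ and $\bu'$ be the normalized indicators of the communities. Both $\bar\bA$ and $\bG$ are within $o(1)$ of $\bu\bu^\top+\bu'\bu'^\top$. So part~(a) holds, $\sigma_2^2\ge1/4-o(1)$ by \eqref{E:lower}, and $\X$ is within $o(1)$ of $\bP\odot(\bu\bu^\top+\bu'\bu'^\top)$ by \eqref{E:schur}.

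A given pair of nodes has equal neighborhoods with probability at most $(1-\Omega_{22}/2)^{M-2}=o(N^{-2})$. As $\ker\bA^2=\ker\bA$, with high probability no two rows of $\bH$ are parallel. By~\cite[Th.~3.1]{du}, the matrix \eqref{E:X} is positive definite whenever this is so. Thus admissible widths exist.

Call a node $i$ of the first community \emph{interior} if it has no neighbor in the second. A fraction $1/2+o(1)$ of these nodes are interior. If $i$ has a neighbor $j$ in the second community, then
\[
MG_{ii}\ge MA_{ij}^2\|\bA\be_j\|^2\gtrsim M^{1/4}/\log^4M\to\infty .
\]
If $i$ is interior, then $\bA\be_i$ is supported on the first community, has norm $O(M^{-3/8})$, and satisfies $\bu^\top\bA\be_i=(1+o(1))M^{-1/2}$. On vectors with this support, $\bA-\bu\bu^\top$ has norm $O(M^{-3/8}\sqrt{\log M})$. For the diagonal block this is the argument of \eqref{E:conc}. For the off-diagonal block it follows from row and column sums, since each node has $O(\log M)$ neighbors in the other community. Hence $MG_{ii}=M\|\bA^2\be_i\|^2\to1$ for interior nodes.

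Now \eqref{E:trace} applies within the first community, with $\bar\bG=\bu\bu^\top$. It shows that, in mean square, $R_{ij}$ tends to $1$ on pairs of interior nodes and to $0$ on all other pairs. So the first diagonal block of $\X$ is $\frac14(\bu\bu^\top+\mb z\mb z^\top)+o(1)$, where $\mb z$ is the restriction of $\bu$ to the interior nodes. In the basis obtained by normalizing $\mb z$ and $\bu-\mb z$, this block tends to $\frac18\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$ and $\bu$ tends to $(1,1)^\top/\sqrt2$. The latter has a component of size $c>0$ along the eigenvector with eigenvalue $(3-\sqrt5)/16<0.05$.

Take $\eta=1$ and let $\bx_0=\bu+o(1)$ be the normalized projection of $\bu$ onto the span of $\bV_2$. For fixed $t$ the error is at least $c\,(0.95)^t-o(1)$, whereas the right side of \eqref{E:main} is at most $(0.75)^t+\delta+o(1)$. The bound fails for a large fixed $t$ and a small $\delta$.

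\step{Proof of Remark 1.}
Let $\zeta=O(1/d)$ be the left side of \eqref{E:linear}, and write $(\cdot)_+$ for the positive part. For $k\le K$, the number $y_k=(h(\lambda_k)^2+h_0^2)/4$ satisfies $\|(\X-y_k\bI)\bv_k\|\le\zeta$ and, by Weyl's inequality, $y_k\ge\sigma_K^2-\zeta$. Hence $\|(\sigma_K^2\bI-\X)_+\bv_k\|\le2\zeta$, and so $\|(\sigma_K^2\bI-\X)_+\bx_0\|\le2\zeta\sqrt K\|\bx_0\|$. For $z\in[\sigma_N^2,\sigma_1^2]$, convexity and monotonicity give
\[
0\le(1-\eta z)^t\le(1-\eta\sigma_K^2)^t+\frac{(\sigma_K^2-z)_+}{\sigma_K^2-\sigma_N^2}(1-\eta\sigma_N^2)^t .
\]
Applying this to the term $\boldsymbol\Psi\bx_0$ in \eqref{E:split} yields \eqref{E:main} with $\delta=2\zeta\sqrt K/(\sigma_K^2-\sigma_N^2)$. On an SBM with $\gamma\sqrt{\beta/\log N}\to\infty$, \eqref{E:conc} and \eqref{E:linear} give the required ordering and $\sigma_K^2-\sigma_N^2\gtrsim\gamma$. Thus $\delta=O(\sqrt K/(\beta\gamma))\to0$.\hfill$\square$

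\end{document}
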